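\documentclass{article}
\usepackage[numbers,compress]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newcommand\E{\mathbb{E}}
\newcommand\prob{\mathbb{P}}
\newcommand\ind{\mathbb{I}}
\newcommand\B{\mathbf{B}}
\newcommand\C{\mathbf{C}}
\newcommand\uv{\mathbf{u}}
\newcommand\sv{\mathbf{s}}
\newcommand\lv{\mathbf{l}}
\newcommand\zv{\mathbf{z}}
\newcommand\hv{\mathbf{h}}
\newcommand\ev{\mathbf{e}}
\newcommand\x{\mathbf{x}}
\newcommand\F{\mathcal{F}}
\newcommand\err{\mathrm{err}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}

\title{Online Multiclass Boosting for All Losses and All Sub-ensembles at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online multiclass boost-by-majority makes $N$ weak learners as good as $N$ independent voters, for one loss that is fixed beforehand. Under the same weak learning condition, we show that a single run with the same $N$ learners can do this for every monotone loss and every subset of the learners. The asymptotic rate and the excess loss of each loss are unchanged, and only a term of order $\sqrt{T\ln T}$ is added. No booster that chooses its costs from the current example alone has this property. Under 0-1 loss, our bounds settle the open dependence on the number of classes up to universal constants. We also give an adaptive algorithm that reaches the same exact rates when the edges are unequal and unknown. Its added term is of order $T/\ln T$, which we show is unavoidable up to a logarithmic factor.
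\end{abstract}

\section{Introduction}

\textit{Boosting} turns learners that barely beat random guessing into an accurate predictor. This would be easy if the learners erred independently, and a booster uses weights and costs to make up for their dependence. The boost-by-majority algorithm of \citet{freund} does so exactly: its error is at most that of independent voters. \citet{ms} developed the corresponding theory for $k$ classes.

In the \textit{online setting}, \citet{bkl} obtained this guarantee for two classes and \citet{jgt} for $k$ classes. The main theorem of the latter paper \citep[Theorem 2]{jgt} takes $N$ learners with edge $\gamma$ and excess loss $S$, together with one proper loss $L$ of the vote counts. It builds from $L$ an algorithm, OnlineMBBM, whose cumulative loss is at most
\begin{equation}\label{eq:old}
\mu_L T+S\sum_{i=1}^N w_L^{i*}.
\end{equation}
Here $\mu_L$ is the expected loss of independent voters and $w_L^{i*}$ bounds the weights of learner $i$. For error rate $\epsilon$ under 0-1 loss, this gives $O(\gamma^{-2}\ln\frac k\epsilon)$ learners and excess loss $\tilde O(\min\{k^{5/2}/\gamma,\,k/\gamma^2\}S)$. The lower bounds in that paper are $\Omega(k^{-2}\gamma^{-2}\ln\frac1\epsilon)$ learners and $\Omega(\frac{kS}{\epsilon\gamma})$ examples, and the gap is posed as an open problem. \citet{fklms} and \citet{akz} later matched the number of examples up to logarithms without knowing $\gamma$, but with $\tilde O(\frac1{\epsilon\gamma^2})$ learners. Other weak learning conditions are studied by \citet{bchm} and \citet{rt}. With a stronger oracle for two classes, \citet{nr} control both the Brier score and the classification error.

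The bound \eqref{eq:old} concerns one loss and the whole ensemble. We show that neither restriction is needed. Our main result (Theorem~\ref{thm:main}) is a deterministic algorithm that satisfies \eqref{eq:old}, up to a sublinear term, for \textit{all} monotone losses of \textit{all} sub-ensembles in the same run. These include every top-$j$ error, every margin loss and the error on each class. Under 0-1 loss (Theorem~\ref{thm:zeroone}), every sub-ensemble whose size is at least a constant multiple of
\begin{equation}\label{eq:nstar}
N^*:=\frac{\ln k}{\gamma\ln(1+k\gamma)}+\frac{1+k\gamma}{k\gamma^2}\ln\frac1\epsilon
\end{equation}
has error rate at most $\epsilon$, even if the remaining learners fail arbitrarily. We prove that $\Omega(N^*)$ learners are necessary (Theorem~\ref{thm:lower}), and the full ensemble also has optimal sample complexity, so the open problem is resolved. In contrast, under OnlineMBBM with any loss and any $N$, a third of the learners can be unanimously wrong on a third of the examples (Theorem~\ref{thm:memory}). Finally, we attain the exact rates without knowing the edges, and we determine the worst-case price of this up to a logarithm (Theorems~\ref{thm:ada} and~\ref{thm:adalower}).

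We rely on several known ideas. The potentials are those of \citep{ms,jgt}, and the ramp loss comes from margin theory \citep{sfbl}. Meeting many constraints by playing against a no-regret mixture of them is the principle of approachability \citep{blackwell,abh}, which also underlies calibration \citep{fv}. \citet{dice} apply it in the batch setting to aggregate several cost-sensitive learners into a multi-objective one. We apply it to the costs of each single learner, so the ensemble does not grow. Our mixing step is a variant of multi-scale experts with a second-order correction \citep{cms,bdhn,clw}. Serving many losses with one predictor is also the aim of omniprediction \citep{omni}, where the benchmark is a hypothesis class.

\section{Preliminaries}

We use the protocol of \citet{jgt}, with labels $[k]$, $k\ge2$. In round $t$ the booster receives $\x_t$. For $i=1,\dots,N$ in turn, it sends $\x_t$ and a cost matrix $\C^i_t$ to the learner $WL^i$ and receives a vote $l^i_t\in[k]$. Cost matrices are $k\times k$ and nonnegative, with zero diagonal and unit row sums. The booster then predicts, sees the label $y_t$, and passes it to $WL^i$ with a weight $w^i_t\in[0,1]$. The weight may depend on $y_t$ but is chosen without regard to $l^i_t$. We write $\lv_t=(l^1_t,\dots,l^N_t)$, and $\lv_t^{<i}$ for its first $i-1$ entries. A \textit{sub-ensemble} is a nonempty set $A\subseteq[N]$, and the sets $[n]$ are the \textit{prefixes}.

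\subsection{Online weak learning condition}

\begin{definition}{\bf(Weak learning condition of \citet{jgt})}\label{def:wlc}
A learner and an adversary have edge $\gamma\in(0,1)$, excess loss $S>0$ and failure probability $\delta\in(0,1)$ if, for every $T$ and all adaptively chosen weights and cost matrices, with probability at least $1-\delta$,
\begin{equation}\label{eq:wlc}
\sum_{t=1}^T w_t\Big(\C_t[y_t,l_t]-\frac{1-\gamma}k\Big)\le S.
\end{equation}
\end{definition}

Call a learner \textit{good} if \eqref{eq:wlc} holds for it in the run and at the horizon under discussion. Our upper bounds are deterministic statements about good learners.

It is convenient to merge weights and costs. Let $\mathcal B$ be the convex set of nonnegative $k\times k$ matrices with zero diagonal and row sums at most one. To \textit{post} $\B\in\mathcal B$ means to send $\B$ with its rows normalized, and later the weight $\|\B[y_t]\|_1$. A zero row is replaced by any admissible row. For $g\in[0,1]$ put
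\[
X^i_t(\B;g):=\B[y_t,l^i_t]-\frac{1-g}{k}\,\|\B[y_t]\|_1\in[-\tfrac12,1].
\]
This is linear in $\B$, and affine and nondecreasing in $g$. If $\B^i_t$ are the posted matrices, then $WL^i$ is good exactly when $\sum_tX^i_t(\B^i_t;\gamma)\le S$.

\subsection{Monotone losses and their potentials}

A \textit{loss} $f$ consists of functions $f^r:[k]^N\to[0,1]$, one for each true label $r$. It is \textit{monotone} if changing a vote to $r$ never increases $f^r$. A \textit{proper} loss in the sense of \citep{jgt} is a function $L^r(\sv)$ of the vote counts that is nonincreasing in $\sv[r]$ and nondecreasing in the other coordinates. Any proper loss of any sub-ensemble, once scaled to $[0,1]$, is a monotone loss.

Let $\uv^r_g$ be the distribution with mass $\frac{1-g}k+g$ on $r$ and $\frac{1-g}k$ on each other label. Fix edges $g_1,\dots,g_N$, all equal to $\gamma$ unless stated otherwise, and let $Z^i\sim\uv^r_{g_i}$ be independent. For $\hv\in[k]^i$ define
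\[
\phi^r(\hv):=\E f^r(\hv,Z^{i+1},\dots,Z^N),\qquad \mu^r_f:=\E f^r(Z^1,\dots,Z^N).
\]
For monotone $f$, let $w^{i*}_f$ be any upper bound on $\sum_l[\phi^r(\hv,l)-\phi^r(\hv,r)]$ over $r$ and $\hv\in[k]^{i-1}$. The value $k$ is always valid, and so is $0$ if $f$ ignores vote $i$. Set
\begin{equation}\label{eq:rule}
\B^i_f(\hv)[r,l]:=\frac{\phi^r(\hv,l)-\phi^r(\hv,r)}{w^{i*}_f},\qquad\text{with }0/0:=0.
\end{equation}
By monotonicity, $\B^i_f(\hv)\in\mathcal B$. OnlineMBBM is the booster that posts $\B^i_f(\lv^{<i}_t)$ for one fixed $f$.

\section{An optimal algorithm for all losses}

We first give the algorithm and its general bound. We then specialize to 0-1 loss and turn to lower bounds.

\subsection{A general sharing algorithm (SharedMBBM)}

A \textit{rule} for $WL^i$ proposes a matrix in $\mathcal B$ in each round, before $WL^i$ votes. It is \textit{static} if its proposal is a fixed function of $\lv^{<i}_t$, as in \eqref{eq:rule}. Different losses have different rules, and only one matrix can be posted. We post a mixture, and shift its mass toward the rules on which the learner is doing badly. Since the learner satisfies \eqref{eq:wlc} for the mixture, it must then nearly satisfy \eqref{eq:wlc} for every rule.

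There are infinitely many static rules, but one rule with memory can represent them all. A \textit{vote table} with edge $g$ has a cell for every $(r,\hv)\in[k]\times[k]^{i-1}$. The cell holds a vector $\mathbf b$, initially zero, in $\mathcal K_r:=\{\mathbf b\ge0:\mathbf b[r]=0,\ \|\mathbf b\|_1\le1\}$. Row $r$ of the proposal is the content of cell $(r,\lv^{<i}_t)$. After the round only cell $(y_t,\lv^{<i}_t)$ changes. On its $m$th update it becomes the Euclidean projection onto $\mathcal K_{y_t}$ of
\[
\mathbf b+\sqrt{2/m}\,\big(\ev_{l^i_t}-\tfrac{1-g}k\mathbf 1\big),
\]
where $\ev_l$ is a standard basis vector. A \textit{count table} is the same, except that $\hv$ is replaced by its vector of counts.

For 0-1 loss we use one more kind of rule. Let $\sv^A$ be the vote counts of a sub-ensemble $A$ of size $n$. Its \textit{ramp loss} is
\[
\psi^r_A:=\min\Big\{1,\Big(1-\frac6{\gamma n}\big(\sv^A[r]-\max_{l\ne r}\sv^A[l]\big)\Big)_+\Big\}.
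\]
Changing one vote to $r$ raises the margin by at most $2$. So we may take $w^{i*}_{\psi_A}=12k/(\gamma n)$ for $i\in A$, and $0$ otherwise.

Besides $\gamma$, the algorithm takes a nonempty finite family $\F$ of monotone losses and a distribution $\pi$ over sub-ensembles. These two inputs only determine which bounds converge fastest. Each learner has the following rules $j$, with masses $\omega_j$ that sum to one:
\begin{itemize}
\item a vote table and a count table with edge $\gamma$, of mass $1/4$ each;
\item the rule \eqref{eq:rule} of each $f\in\F$, of mass $1/(4|\F|)$;
\item the rule \eqref{eq:rule} of each $\psi_A$ with $\pi_A>0$, computed with edge $\gamma/2$, of mass $\pi_A/4$.
\end{itemize}
Algorithm~\ref{alg:shared} mixes them. It needs neither $S$ nor $T$.

\begin{algorithm}[t]
\caption{SharedMBBM}\label{alg:shared}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $\eta_a=2^{-a}\gamma/4$ and $P^i_1(j,a)=\omega_j4^{-a}/2$ for all learners $i$, rules $j$ and integers $a\ge0$
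\FOR{$t=1,2,\dots$}
\FOR{$i=1,\dots,N$}
\STATE Collect the proposals $\B^{i,j}_t$, post $\B^i_t=\sum_{j,a}P^i_t(j,a)\B^{i,j}_t$, and get the vote $l^i_t$
\ENDFOR
\STATE Predict a label with the most votes, receive $y_t$, pass the weights, and update the tables
\FOR{$i=1,\dots,N$}
\STATE Set $P^i_{t+1}(j,a)=P^i_t(j,a)\big(1+\eta_aX^i_t(\B^{i,j}_t;\gamma)\big)e^{-\eta_a\lambda^i_t}$, with $\lambda^i_t\in\mathbb R$ chosen so that these sum to $1$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}{\bf(Simultaneous loss bound for SharedMBBM)}\label{thm:main}
Fix $T$ and let $\kappa=\ln(8|\F|T)$. For every monotone loss $f$ such that the learners with $w^{i*}_f>0$ are good,
\begin{equation}\label{eq:main}
\sum_{t=1}^Tf^{y_t}(\lv_t)\le\sum_{t=1}^T\mu^{y_t}_f+\Big(S+3\sqrt{D_fT}+3\sqrt{\kappa T}+\frac{10\kappa}\gamma\Big)\sum_{i=1}^Nw^{i*}_f .
\end{equation}
Here one may take $D_f=k^N$ always, $D_f=kN^{k-1}$ if $f$ is a proper loss of a prefix, and $D_f=0$ if $f\in\F$ (with the bounds $w_f^{i*}$ used in its rule). In particular, under Definition~\ref{def:wlc}, with probability at least $1-N\delta$ the bound holds for all monotone losses at once.
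\end{theorem}

The proof is in Appendix~\ref{app:main}. If $f$ treats the labels symmetrically, the first sum on the right is $\mu_fT$. Both terms of \eqref{eq:old} then appear with coefficient one.

\begin{remark}
A small family $\F$ gives polynomial bounds for the usual losses. Let $\sv_{(j)}$ be the $j$th largest count of a wrong label. Let $\F$ consist of the threshold losses $\ind(\sv_{(j)}-\sv[r]\ge d)$ on all prefixes, with $w^{i*}_f=k$. There are at most $3kN^2$ of them, and \eqref{eq:main} passes to their nonnegative combinations. Up to additive constants, these include all top-$j$ errors, all nonincreasing functions of the margin, and the logistic, exponential and square hinge losses of \citep{jgt}. Appendix~\ref{app:compute} shows how to compute this version efficiently.
\end{remark}

\subsection{Mistake bounds under 0-1 loss and their optimality}

Let $\hat y^A_t$ be a label with the most votes in $A$, with ties broken arbitrarily, and put
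\[
\rho_n:=\exp\Big(-\frac{nk\gamma^2}{72(1+k\gamma)}\Big)+(k-1)\exp\Big(-\frac{n\gamma\ln(1+k\gamma)}{72}\Big).
\]

\begin{theorem}{\bf(0-1 loss bound for every sub-ensemble)}\label{thm:zeroone}
In a run of SharedMBBM, every sub-ensemble $A$ of good learners with $\pi_A>0$ satisfies
\[
\sum_{t=1}^T\ind(\hat y^A_t\ne y_t)\le\rho_{|A|}T+\frac{16k}\gamma\Big(S+\frac4\gamma\ln\frac{22}{\pi_A}\Big).
\]
Moreover, $\rho_n\le\epsilon$ whenever $\epsilon\le\frac12$ and $n\ge144N^*$.
\end{theorem}

The proof is in Appendix~\ref{app:ramp}. As an example, let $\pi$ put a third of its mass on $[N]$, spread a third uniformly over the prefixes, and spread a third uniformly over all sub-ensembles. The logarithm is then $O(1)$, $O(\ln 2N)$ and $O(N)$, respectively. For $S\ge1/\gamma$, the full ensemble has excess loss $O(kS/\gamma)$ and hence sample complexity $O(\frac{kS}{\epsilon\gamma})$. If only the full ensemble matters, posting the rule of $\psi_{[N]}$ alone gives $\rho_NT+12kS/\gamma$ for every $S$.

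\begin{remark}
The condition $\delta\ll1/N$ of \citep{jgt} can also be removed. Take $\pi$ uniform, and predict by the weighted majority algorithm \citep{lw} over the experts $\hat y^A_t$, halving the weight of each wrong expert. Each mistake removes at least a quarter of the total weight. So there are at most $3(M+N)$ mistakes if some expert makes $M$. By Markov's inequality, with probability at least $1-2\delta$ at least half of the learners are good. The number of mistakes is then at most $3\rho_{\lceil N/2\rceil}T+O(\frac k\gamma(S+\frac N\gamma))$.
\end{remark}

For $\gamma<\frac14$ and $S\ge k\ln(1/\delta)/\gamma$, sample complexity $\Omega(\frac{kS}{\epsilon\gamma})$ is necessary by \citep[Theorem 4]{jgt}. The next theorem treats the other quantities, using independent voters as in \citep{bkl,jgt}. As in those papers, lower bounds on mistakes concern boosters that learn about the current label only through the votes. The weak learners may read it from the instance.

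\begin{theorem}{\bf(Lower bounds for the rates, for $N$ and for $D_f$)}\label{thm:lower}
Let $\ln(1/\delta)/S\le\theta\le1-\gamma$. There are an adversary with independent uniform labels and learners satisfying Definition~\ref{def:wlc} whose votes are independent draws from $\uv^{y_t}_{\gamma+\theta}$, whatever the booster does. If $\theta=\gamma$, they have the following properties.
\begin{enumerate}
\item[(a)] If $\gamma\le\frac14$, $\epsilon\le\frac18$ and $N<N^*/80$, then every booster errs with probability more than $\epsilon$ in every round, conditionally on the past.
\item[(b)] If $\gamma\le\frac16$, $k\ge4N$ and $T\le2^{N-2}$, then with probability at least $\frac12$ some proper loss $f$ has $\sum_t\big(f^{y_t}(\lv_t)-\mu^{y_t}_f\big)\ge T/4$.
\end{enumerate}
\end{theorem}

We may let $\theta\to0$ as $S$ grows. So for no loss can a rate below $\mu_f$ be guaranteed for all $S$. Part (a) shows that each sub-ensemble in Theorem~\ref{thm:zeroone} needs only a constant factor more learners than a booster devoted to it. Part (b) shows that a bound covering all proper losses cannot in general avoid an exponential term such as $D_f$.

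SharedMBBM depends on its memory of earlier rounds. Call a booster \textit{memoryless} if $\C^i_t$ is a fixed function of $(i,\x_t,\lv^{<i}_t)$, and $w^i_t$ is a fixed function of these and $y_t$. OnlineMBBM is memoryless for every choice of loss.

\begin{theorem}{\bf(Memory is necessary)}\label{thm:memory}
Let $\gamma\le\frac13$ and $S\ge2$. For every $k$, $N$ and memoryless booster, there are an adversary and learners satisfying Definition~\ref{def:wlc} for all $\delta$ with the following property. Some fixed set of at least $N/3$ learners is unanimously wrong in at least $\lfloor T/3\rfloor$ of the first $T$ rounds, for every $T$.
\end{theorem}

Under SharedMBBM, every sub-ensemble of that size has an error rate exponentially small in $N$. Both lower bounds are proved in Appendix~\ref{app:lower}.

\section{An adaptive algorithm}

We now let $WL^i$ have its own edge $\gamma_i\in(0,1)$, which the booster does not know. Goodness of $WL^i$ refers to $\gamma_i$, and $\mu^r_f$ is computed with the edges $\gamma_1,\dots,\gamma_N$.

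\subsection{Choice of weights}

Trying several edges is not enough. While the booster tests an edge that is too large, a learner may perform above its true edge and make the sum in \eqref{eq:wlc} very negative. It can later spend this credit by guessing at random for a long time. We therefore give exponentially less weight to larger guesses.

\subsection{SharedMBBM.Ada}

Fix an integer $K\ge1$. For each learner, whose index we suppress, keep $K$ vote tables with edges $j/K$ for $j=0,\dots,K-1$, and a distribution $\nu_t$ over them. If table $j$ proposes $\B^{(j)}_t$, post
\[
\B_t=\sum_j\nu_t(j)\,e^{-j}\,\B^{(j)}_t .
\]
After the round, update the tables. Update $\nu_t$ by online gradient ascent on the simplex, with gain vector
\[
G_t(j):=e^{-j}\Big(X_t\big(\B^{(j)}_t;\tfrac jK\big)-\frac1{kK}\Big)-X_t\big(\B_t;\tfrac jK\big)\in[-2,2].
\]
For the final prediction, keep a distribution over labels for each vote vector in $[k]^N$. Draw the prediction from the distribution $\mathbf d_t$ stored for $\lv_t$, and update that distribution by online gradient ascent with gain vector $\ev_{y_t}$. The step sizes are given at the start of Appendix~\ref{app:main}.

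\subsection{Mistake bound and comparison with the optimal algorithm}

Let $\err(\gamma_1,\dots,\gamma_N)$ be the least possible probability of error when a uniform label $r$ is guessed from independent votes $Z^i\sim\uv^r_{\gamma_i}$.

\begin{theorem}{\bf(Loss and mistake bounds for SharedMBBM.Ada)}\label{thm:ada}
Suppose all learners are good, and put
\[
R:=\frac{2NT}K+kN\Big(3\sqrt{k^NT}+e^K\big(S+5\sqrt{KT}\big)\Big).
\]
Then $\sum_tf^{y_t}(\lv_t)\le\sum_t\mu^{y_t}_f+R$ for every monotone loss $f$. The conditional probabilities of a mistake satisfy
\[
\sum_{t=1}^T(1-\mathbf d_t[y_t])\le\err(\gamma_1,\dots,\gamma_N)\,T+R+3\sqrt{k^NT}.
\]
For $K=\lceil\frac14\ln T\rceil$ and fixed $k,N,S$, we have $R=O(NT/\ln T)$ as $T\to\infty$.
\end{theorem}

The error rate is exactly optimal, in the sense explained after Theorem~\ref{thm:lower}: apply that construction to each learner with its own edge. The adaptive rates in \citep{jgt,fklms,akz} decay only like $1/\sum_i\gamma_i^2$. Those algorithms approach their rates much sooner, so Theorem~\ref{thm:ada} does not dominate them at moderate horizons. Slow convergence is, however, inherent in serving all losses without knowing the edge.

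\begin{theorem}{\bf(The price of an unknown edge)}\label{thm:adalower}
Let $N=1$, let $k\ge14\ln(T+1)$ divide $T$, and let $S\ge10k$. Consider any booster, possibly randomized, that is not told the edge. There are an edge $\gamma$, an adversary and a learner satisfying Definition~\ref{def:wlc} for all $\delta$, and a proper loss $f$ such that, with probability at least $\frac12$,
\[
\sum_{t=1}^T\big(f^{y_t}(\lv_t)-\mu^{y_t}_f\big)\ge\frac T{4k^2}-\sqrt{2T/k}.
\]
\end{theorem}

For $k$ and $S$ of order $\ln T$, this is $\Omega(T/\ln^2T)$. In the same setting Theorem~\ref{thm:ada} gives $O(T/\ln T)$, while Theorem~\ref{thm:main} gives $\tilde O(\sqrt T)$ once the edge is known. The proofs are in Appendix~\ref{app:ada}. We leave open the remaining factor of $\ln T$, and whether the dependence on $\pi_A$ in Theorem~\ref{thm:zeroone} is optimal.

\begin{thebibliography}{99}\small
\bibitem[Abernethy et~al.(2011)]{abh} J.~Abernethy, P.~Bartlett, and E.~Hazan. Blackwell approachability and no-regret learning are equivalent. \textit{COLT}, 2011.
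\bibitem[Agarwal et~al.(2022)]{akz} N.~Agarwal, S.~Kale, and J.~Zimmert. Efficient methods for online multiclass logistic regression. \textit{ALT}, 2022.
\bibitem[Beygelzimer et~al.(2015)]{bkl} A.~Beygelzimer, S.~Kale, and H.~Luo. Optimal and adaptive algorithms for online boosting. \textit{ICML}, 2015.
\bibitem[Blackwell(1956)]{blackwell} D.~Blackwell. An analog of the minimax theorem for vector payoffs. \textit{Pacific J. Math.}, 1956.
\bibitem[Bressan et~al.(2024)]{dice} M.~Bressan, N.~Brukhim, N.~Cesa-Bianchi, E.~Esposito, Y.~Mansour, S.~Moran, and M.~Thiessen. Of dice and games: A theory of generalized boosting. arXiv:2412.08012, 2024.
\bibitem[Brukhim et~al.(2020)]{bchm} N.~Brukhim, X.~Chen, E.~Hazan, and S.~Moran. Online agnostic boosting via regret minimization. \textit{NeurIPS}, 2020.
\bibitem[Bubeck et~al.(2017)]{bdhn} S.~Bubeck, N.~Devanur, Z.~Huang, and R.~Niazadeh. Multi-scale online learning and its applications to online auctions. arXiv:1705.09700, 2017.
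\bibitem[Cesa-Bianchi et~al.(2007)]{cms} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \textit{Machine Learning}, 2007.
\bibitem[Chen et~al.(2021)]{clw} L.~Chen, H.~Luo, and C.-Y.~Wei. Impossible tuning made possible: A new expert algorithm and its applications. \textit{COLT}, 2021.
\bibitem[Foster et~al.(2018)]{fklms} D.~J.~Foster, S.~Kale, H.~Luo, M.~Mohri, and K.~Sridharan. Logistic regression: The importance of being improper. \textit{COLT}, 2018.
\bibitem[Foster and Vohra(1998)]{fv} D.~P.~Foster and R.~Vohra. Asymptotic calibration. \textit{Biometrika}, 1998.
\bibitem[Freund(1995)]{freund} Y.~Freund. Boosting a weak learning algorithm by majority. \textit{Information and Computation}, 1995.
\bibitem[Gopalan et~al.(2022)]{omni} P.~Gopalan, A.~Kalai, O.~Reingold, V.~Sharan, and U.~Wieder. Omnipredictors. \textit{ITCS}, 2022.
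\bibitem[Hazan(2016)]{hazan} E.~Hazan. Introduction to online convex optimization. \textit{Foundations and Trends in Optimization}, 2016.
\bibitem[Jung et~al.(2017)]{jgt} Y.~H.~Jung, J.~Goetz, and A.~Tewari. Online multiclass boosting. \textit{NIPS}, 2017. arXiv:1702.07305.
\bibitem[Littlestone and Warmuth(1994)]{lw} N.~Littlestone and M.~Warmuth. The weighted majority algorithm. \textit{Information and Computation}, 1994.
\bibitem[Mukherjee and Schapire(2013)]{ms} I.~Mukherjee and R.~Schapire. A theory of multiclass boosting. \textit{JMLR}, 2013.
\bibitem[Noarov and Roth(2026)]{nr} G.~Noarov and A.~Roth. Defensive boosting for online probabilistic forecasting. arXiv:2608.13554, 2026.
\bibitem[Raman and Tewari(2022)]{rt} V.~Raman and A.~Tewari. Online agnostic multiclass boosting. \textit{NeurIPS}, 2022.
\bibitem[Schapire et~al.(1998)]{sfbl} R.~Schapire, Y.~Freund, P.~Bartlett, and W.~S.~Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. \textit{Annals of Statistics}, 1998.
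\bibitem[Zinkevich(2003)]{zink} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \textit{ICML}, 2003.
\end{thebibliography}

\appendix

\section{Detailed analysis of SharedMBBM}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use the standard bound for projected online gradient ascent (\citep{zink}; \citep[Theorem 3.1]{hazan}). Suppose the domain is compact and convex with diameter at most $\sqrt2$, and the gains are linear with gradients of norm at most $G$. With step size $\sqrt{2/m}/G$ at step $m$, the regret after $m$ steps is at most $\frac32G\sqrt{2m}$.

The first lemma is the telescoping identity behind \citep[Theorem 2]{jgt}. What matters here is that it holds whichever matrices were posted.

\begin{lemma}\label{lem:tele}
For every monotone loss $f$, all edges $g_1,\dots,g_N$ and every round $t$,
\[
f^{y_t}(\lv_t)-\mu^{y_t}_f=\sum_{i=1}^Nw^{i*}_f\,X^i_t\big(\B^i_f(\lv^{<i}_t);g_i\big).
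\]
\end{lemma}

\begin{proof}
Let $r=y_t$ and $\hv=\lv^{<i}_t$. Averaging over $Z^i$ gives
\[
\phi^r(\hv)=\phi^r(\hv,r)+\frac{1-g_i}k\sum_l\big[\phi^r(\hv,l)-\phi^r(\hv,r)\big].
\]
So the $i$th summand equals $\phi^r(\hv,l^i_t)-\phi^r(\hv)$, and the sum telescopes.
\end{proof}

In the next two lemmas we fix a learner and drop its index from $X$, $P$ and $\lambda$.

\begin{lemma}\label{lem:table}
Let $\B^{\rm tab}_t$ be the proposals of a vote table with edge $g$. For every static rule $\B(\cdot)$,
\[
\sum_tX_t\big(\B(\lv^{<i}_t);g\big)\le\sum_tX_t(\B^{\rm tab}_t;g)+3\sqrt{DT},
\]
where $D=k^N$. For a count table the same holds with $D=kN^{k-1}$, provided $\B(\hv)$ depends only on the counts of $\hv$.
\end{lemma}

\begin{proof}
The table has at most $D$ cells. Put $q=(1-g)/k$. In the rounds that update a given cell, row $y_t$ of $\B(\lv^{<i}_t)$ is one fixed point of $\mathcal K_{y_t}$. Also, $X_t(\cdot\,;g)$ is the inner product of row $y_t$ with $\ev_{l^i_t}-q\mathbf 1$, a vector of squared norm $1-2q+kq^2\le1$. A cell updated $m$ times therefore contributes regret at most $3\sqrt m$. Sum over the cells and apply the Cauchy--Schwarz inequality.
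\end{proof}

\begin{lemma}\label{lem:share}
Suppose the learner is good. For each rule $j$, with proposals $\B^j_t$ and $\kappa_j:=\ln(2T/\omega_j)$,
\begin{align}
\sum_tX_t(\B^j_t;\gamma)&\le S+3\sqrt{\kappa_jT}+\frac{10\kappa_j}\gamma,\label{eq:shareA}\\
\sum_tX_t(\B^j_t;\gamma/2)&\le\frac43\Big(S+\frac4\gamma\ln\frac{2e}{\omega_j}\Big).\label{eq:shareB}
\end{align}
\end{lemma}

\begin{proof}
Write $X^j_t=X_t(\B^j_t;\gamma)$. We first check that the algorithm is well defined. The masses $P_t$ sum to at most one, so the posted matrix $\B_t$ lies in $\mathcal B$. Since $0<\eta_a\le\frac14$, the sum of the updated masses is a continuous function of $\lambda_t$ that decreases strictly from $\infty$ to $0$. Hence $\lambda_t$ exists.

Let $M_t=\sum_{j,a}P_t(j,a)/\eta_a$. Then $M_1=4/\gamma$, and $M_t$ stays finite because each update multiplies the masses by bounded factors. By linearity of $X_t$ and $e^x\ge1+x$,
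\[
M_t+X_t(\B_t;\gamma)=\sum_{j,a}\frac{P_t(j,a)}{\eta_a}(1+\eta_aX^j_t)=\sum_{j,a}\frac{P_{t+1}(j,a)}{\eta_a}e^{\eta_a\lambda_t}\ge M_{t+1}+\lambda_t .
\]
The learner is good, so summing over $t$ gives $\sum_t\lambda_t\le S+4/\gamma$. Next, $P_{T+1}(j,a)\le1$ means that
\[
\sum_t\ln(1+\eta_aX^j_t)\le\ln\frac{2\cdot4^a}{\omega_j}+\eta_a\sum_t\lambda_t .
\]
Since $\ln(1+x)\ge x-x^2$ for $x\ge-\frac12$, we obtain for every $a\ge0$
\begin{equation}\label{eq:second}
\sum_tX^j_t\le S+\frac4\gamma+\eta_a\sum_t(X^j_t)^2+\frac1{\eta_a}\ln\frac{2\cdot4^a}{\omega_j}.
\end{equation}

For \eqref{eq:shareA}, take the least $a$ with $\eta_a\le\sqrt{\kappa_j/T}$. The third term of \eqref{eq:second} is then at most $\sqrt{\kappa_jT}$. If $a=0$, the last term is at most $4\kappa_j/\gamma$. If $a\ge1$, then $\eta_a>\frac12\sqrt{\kappa_j/T}$. Because $\kappa_j\ge\ln2$, this forces $4^a\le T$, and the last term is at most $2\sqrt{\kappa_jT}$. Finally, $4/\gamma\le6\kappa_j/\gamma$.

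For \eqref{eq:shareB}, take $a=0$, so that $\eta_a=\gamma/4$. Put $c_t=\B^j_t[y_t,l_t]$ and $v_t=\|\B^j_t[y_t]\|_1/k$. Then $(X^j_t)^2\le|X^j_t|\le c_t+(1-\gamma)v_t$, and \eqref{eq:second} gives
\[
\Big(1-\frac\gamma4\Big)\sum_tc_t-\Big(1+\frac\gamma4\Big)(1-\gamma)\sum_tv_t\le S+\frac4\gamma\ln\frac{2e}{\omega_j}.
\]
Now use $(1+\frac\gamma4)(1-\gamma)\le(1-\frac\gamma4)(1-\frac\gamma2)$ and divide by $1-\frac\gamma4\ge\frac34$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:tele}, it suffices to show for each good learner that
\[
\sum_tX^i_t\big(\B^i_f(\lv^{<i}_t);\gamma\big)\le S+3\sqrt{D_fT}+3\sqrt{\kappa T}+10\kappa/\gamma .
\]
The two tables and the rules of $\F$ have $\kappa_j\le\kappa$. For $f\in\F$ the claim is \eqref{eq:shareA}. For general $f$, apply Lemma~\ref{lem:table} and then \eqref{eq:shareA} to the vote table. If $f$ is a proper loss of the prefix $[n]$, then $\B^i_f(\hv)$ depends only on the counts of $\hv$ for $i\le n$, and it vanishes for $i>n$. So the count table may be used instead.
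\end{proof}

\subsection{Proof of Theorem~\ref{thm:zeroone}}\label{app:ramp}

Let $n=|A|$. If $\hat y^A_t\ne y_t$, the margin is at most zero and $\psi^{y_t}_A(\lv_t)=1$. Apply Lemma~\ref{lem:tele} to $\psi_A$ with all edges equal to $\gamma/2$. Then apply \eqref{eq:shareB} to each $i\in A$, with $\omega_j=\pi_A/4$. Since $\sum_iw^{i*}_{\psi_A}=12k/\gamma$ and $8e<22$, this gives the stated excess loss. It remains to bound the mean of $\psi_A$ at edge $\gamma/2$ by $\rho_n$.

Put $q=(1-\gamma/2)/k$, $p=q+\gamma/2$ and $d=\gamma/6$. The ramp vanishes if $\sv^A[r]\ge n(p-d)$ and $\sv^A[l]\le n(q+d)$ for all $l\ne r$, because the margin is then at least $nd$. The Chernoff bounds state that
\[
\prob\big(\mathrm{Bin}(n,p)\le n(p-d)\big)\le e^{-nd^2/(2p)},\qquad
\prob\big(\mathrm{Bin}(n,q)\ge n(q+d)\big)\le e^{-nq\,h(d/q)},
\]
where $h(x)=(1+x)\ln(1+x)-x\ge\frac x2\ln(1+x)$. As $p\le(1+k\gamma)/k$, the first bound is at most the first term of $\rho_n$. For the second, concavity of the logarithm gives
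\[
q\,h(d/q)\ge\frac\gamma{12}\ln\Big(1+\frac{k\gamma}6\Big)\ge\frac\gamma{72}\ln(1+k\gamma).
\]
A union bound shows that the mean is at most $\rho_n$.

Finally, let $n\ge144N^*$. The first term of $\rho_n$ is at most $\epsilon^2$. Since $\ln(1+x)\ge x/(1+x)$, the second is at most $k(\epsilon/k)^2$. Hence $\rho_n\le2\epsilon^2\le\epsilon$. \qed

\subsection{Proofs of the lower bounds}\label{app:lower}

\begin{lemma}\label{lem:ville}
Let $g_t\in[0,1]$ be fixed numbers. Suppose that, given the past and $(y_t,\C_t,w_t)$, the vote $l_t$ has law $\uv^{y_t}_{g_t}$. For $\theta\in(0,1]$ and $v>0$, with probability at least $1-e^{-\theta v}$,
\[
\sum_{t\le\tau}w_t\Big(\C_t[y_t,l_t]-\frac{1-g_t+\theta}k\Big)\le v\qquad\text{for all }\tau .
\]
\end{lemma}

\begin{proof}
The variable $c=w_t\C_t[y_t,l_t]$ lies in $[0,1]$ and has conditional mean $w_t(1-g_t)/k$. Since $e^\theta-1\le\theta(1+\theta)$ and $(1+\theta)(1-g_t)\le1-g_t+\theta$, we have, conditionally,
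\[
\E e^{\theta c}\le\exp\big((e^\theta-1)\E c\big)\le\exp\big(\theta w_t(1-g_t+\theta)/k\big).
\]
So the exponential of $\theta$ times the partial sum is a nonnegative supermartingale starting at one. Ville's maximal inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let each learner draw its vote from $\uv^{y_t}_{\gamma+\theta}$ with private randomness. Lemma~\ref{lem:ville} with $v=S$ verifies Definition~\ref{def:wlc}. From now on let $\theta=\gamma$, $q=(1-2\gamma)/k$ and $p=q+2\gamma$.

(a) The past is independent of the current label and votes. So the conditional probability of a mistake is at least $\beta:=\err(2\gamma,\dots,2\gamma)$. Assume $\beta\le\epsilon$. We show that $N^*\le80N$.

The Kullback--Leibler divergence between the laws of one vote under two different labels is
\[
2\gamma\ln(p/q)\le2\gamma\ln(1+4k\gamma)\le8\gamma\ln(1+k\gamma).
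\]
By convexity, the mutual information between the label and the $N$ votes is at most $N$ times this. By Fano's inequality it is at least $(1-\beta)\ln k-H(\beta)\ge\frac78\ln k-0.38\ge\frac14\ln k$, where $H$ is the binary entropy in nats. So the first term of \eqref{eq:nstar} is at most $32N$.

Next, reveal to the booster the unordered pair formed by the label and a uniformly random other label. This can only reduce the error. Testing between two equally likely laws $Q$ and $Q'$ has error at least $\frac12\sum\min(Q,Q')\ge\frac14(\sum\sqrt{QQ'})^2$. Here $\sum\sqrt{QQ'}=(1-\Delta)^N$, where
\[
\Delta=(\sqrt p-\sqrt q)^2\le\frac{4\gamma^2}{2\gamma+4q}\le\min\Big\{\frac12,\ \frac{4k\gamma^2}{1+k\gamma}\Big\}.
\]
Thus $\epsilon\ge\frac14e^{-4N\Delta}$. As $\ln\frac1{4\epsilon}\ge\frac13\ln\frac1\epsilon$, the second term of \eqref{eq:nstar} is at most $48N$.

(b) Let $U_t$ be the set of wrong labels that receive a vote in round $t$. Call the round \textit{rich} if $|U_t|\ge N/2$. Each vote adds a new element to $U_t$ with conditional probability at least $(k-N)q\ge\frac12$. So the rounds are rich independently, each with probability at least $\frac12$. Hence, with probability at least $\frac12$, at least $T/2$ rounds are rich.

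Define $L^r(\sv)=1$ if there is a rich round $t$ with $y_t=r$ and $\sv[l]\ge1$ for all $l\in U_t$. Otherwise let $L^r(\sv)=0$. This loss is proper, and it equals one in every rich round. Under independent votes with edge $\gamma$, any $m$ given wrong labels all appear with probability at most $(N/k)^m\le4^{-m}$. Therefore $\mu^r_L\le T2^{-N}\le\frac14$ for every $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
The adversary cycles through three labeled examples that are known to the learners. We define a periodic script for each learner by induction on $i$. Once the scripts of the earlier learners are fixed, the booster gives $WL^i$ a fixed matrix and a fixed weight on each of the three examples. Choose an example of least weight, say $w$. The script is to vote for a cheapest wrong label on that example, and correctly on the other two.

A cheapest wrong label costs at most $1/(k-1)$. So one full cycle changes the sum in \eqref{eq:wlc} by at most
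\[
\frac w{k-1}-\frac{3(1-\gamma)w}k\le0,
\]
and every partial sum along the script is at most $1$. If the learner ever receives a matrix or weight that differs from the script, it votes correctly from the next round on. Its sum is then at most $2$ against any choice of weights and costs, so Definition~\ref{def:wlc} holds.

Against the given booster all scripts are followed. One of the three examples was chosen by at least $N/3$ learners, and they are all wrong whenever it appears.
\end{proof}

\subsection{Computation}\label{app:compute}

A table stores only the cells it has visited. In each round it needs $k$ lookups and one projection. If a bound $\bar T\ge T$ is known, we may keep only the rates with $4^a\le\bar T$, since the proof of Lemma~\ref{lem:share} uses no others and $M_1$ only decreases.

The potentials of threshold losses come from a dynamic program like the one used for 0-1 loss in \citep{ms,jgt}. Suppose the counts are $\sv$ and $m$ votes remain, each equal to $r$ with probability $p$ and to any given wrong label with probability $q$. The probability that exactly $j$ wrong labels finish at least $d$ votes above $r$ is the coefficient of $\xi^m\zeta^j$ in
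\[
m!\sum_{b=0}^m\frac{(p\xi)^b}{b!}\prod_{l\ne r}\ \sum_{c=0}^m\frac{(q\xi)^c}{c!}\,\zeta^{\ind(\sv[l]+c-\sv[r]-b\ge d)} .
\]
Ramp losses are linear combinations of threshold losses. So if $\F$ is the threshold family and $\pi$ is supported on prefixes, a round takes $\mathrm{poly}(k,N,\ln\bar T)$ arithmetic operations and $N$ monotone equations in one variable. Theorem~\ref{thm:main} covers all sub-ensembles even for this version. Our implementation of the faster bound of Theorem~\ref{thm:zeroone} for all sub-ensembles takes time exponential in $N$.

\section{Proofs for the adaptive algorithm}\label{app:ada}

\begin{proof}[Proof of Theorem~\ref{thm:ada}]
Fix a learner $i$ and a round, and let $\bar\jmath=\sum_j\nu_t(j)j$. Since $X_t$ is affine in the edge and linear in the matrix,
\[
\sum_j\nu_t(j)X_t\big(\B_t;\tfrac jK\big)=X_t\big(\B_t;\tfrac{\bar\jmath}K\big)=\sum_j\nu_t(j)e^{-j}X_t\big(\B^{(j)}_t;\tfrac{\bar\jmath}K\big).
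\]
It follows that
\[
\sum_j\nu_t(j)G_t(j)=\frac1{kK}\sum_j\nu_t(j)e^{-j}\Big((j-\bar\jmath)\,\|\B^{(j)}_t[y_t]\|_1-1\Big)\le\frac1{kK}\Big(e^{-\bar\jmath}-\sum_j\nu_t(j)e^{-j}\Big)\le0 .
\]
The first inequality uses $(j-\bar\jmath)_+\le e^{j-\bar\jmath}$, and the second is Jensen's inequality. The gain vectors have norm at most $2\sqrt K$, so the regret bound gives $\sum_tG_t(j)\le5\sqrt{KT}$ for every $j$.

Take $j=\lfloor K\gamma_i\rfloor$. The learner is good and $j/K\le\gamma_i$, so $\sum_tX_t(\B_t;j/K)\le S$. Therefore
\[
\sum_tX_t\big(\B^{(j)}_t;\tfrac jK\big)\le\frac T{kK}+e^K\big(S+5\sqrt{KT}\big).
\]
For any $\B\in\mathcal B$ we have $X_t(\B;\gamma_i)\le X_t(\B;j/K)+1/(kK)$. By Lemma~\ref{lem:table}, every static rule satisfies
\[
\sum_tX_t\big(\B(\lv^{<i}_t);\gamma_i\big)\le\frac{2T}{kK}+3\sqrt{k^NT}+e^K\big(S+5\sqrt{KT}\big).
\]
Lemma~\ref{lem:tele} with $g_i=\gamma_i$ and $w^{i*}_f=k$ now proves the first claim.

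For the second claim, put $\alpha_i=\ln(1+\frac{k\gamma_i}{1-\gamma_i})>0$. Given independent votes $\zv$, the log-likelihood of the label $r$ is $\sum_i\alpha_i\ind(z^i=r)$ plus a constant. So the uniform distribution $\mathbf d^*(\zv)$ on the maximizers of this score is a Bayes rule. Its loss $f^r(\zv)=1-\mathbf d^*(\zv)[r]$ is monotone: if $r$ is a maximizer and a wrong vote is changed to $r$, then $r$ becomes the only maximizer. By symmetry, $\mu^r_f=\err(\gamma_1,\dots,\gamma_N)$ for every $r$. Summing the regret over the $k^N$ vote vectors, as in Lemma~\ref{lem:table}, gives
\[
\sum_t(1-\mathbf d_t[y_t])\le\sum_tf^{y_t}(\lv_t)+3\sqrt{k^NT},
\]
and the first claim applies to $f$. The last assertion follows from $e^K\le eT^{1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adalower}]
Divide the rounds into $k$ phases of length $n=T/k$. All labels in phase $j$ equal $j$. Consider first a reference run, in which the votes of phase $j$ are independent draws from $\uv^j_{1-j/k}$. Let $W_j$ be the total weight given in phase $j$, and let $W_{<j}$ be the total weight given before it.

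Call phase $j$ \textit{heavy} if $3W_j>1+W_{<j}$. A heavy phase multiplies one plus the cumulative weight by more than $4/3$. So at most $\ln(T+1)/\ln\frac43\le k/4$ phases are heavy. We can thus fix a phase $j$ that is heavy with probability at most $\frac14$. Put
\[
\gamma=1-\frac jk+\frac1{2k},\qquad f^r(l)=\ind(r=j,\ l\ne j).
\]
The loss $f$ is proper.

The actual learner votes as in the reference run until phase $j$ ends or its partial sum in \eqref{eq:wlc} exceeds $S-1$. Afterwards it always votes correctly. Its sum never exceeds $S$, so it satisfies Definition~\ref{def:wlc} for all $\delta$. Couple the two runs by giving them the same randomness.

Apply Lemma~\ref{lem:ville} to the reference run with $\theta=\frac1{4k}$ and $v=4k\ln8$, and let $g_t$ be the reference edge in round $t$. With probability at least $\frac78$, every partial sum in \eqref{eq:wlc} is at most
\[
v+\frac1k\sum_{t\le\tau}w_t(\gamma-g_t+\theta).
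\]
The factor $\gamma-g_t+\theta$ is at most $-\frac1{4k}$ before phase $j$, and it equals $\frac3{4k}$ during phase $j$. If in addition phase $j$ is not heavy, the partial sums stay below $v+1\le S-1$ until that phase ends. The two runs then agree up to that time.

In phase $j$ of the reference run, the probability of a wrong vote exceeds $\mu^j_f$ by $\frac1{2k}\cdot\frac{k-1}k\ge\frac1{4k}$. The number of wrong votes in this phase has variance at most $n/4$. By Chebyshev's inequality it is at least $n\mu^j_f+\frac n{4k}-\sqrt{2n}$, with probability at least $\frac78$. Outside phase $j$, both $f^{y_t}$ and $\mu^{y_t}_f$ vanish. The three events hold together with probability at least $1-\frac14-\frac18-\frac18=\frac12$, which proves the theorem.
\end{proof}

\end{document}
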